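# A FROBENIUS NORM CRITERION FOR GLOBAL CONVERGENCE OF SOR-LIKE METHODS ON GAUSSIAN ABSOLUTE VALUE EQUATIONS OVER CIRCULAR CONES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized SOR-like methods for $Ax+B|x|=b$ over any product of circular cones, where $B=B_0+B_1W$, the matrix $W$ is Gaussian, and the other data are deterministic. The linear part of the iteration is assumed to be stable and bounded, uniformly in the dimension $n$. We prove a convergence criterion in which the random part is measured by the normalized Frobenius norm of a transfer matrix instead of its spectral norm. Under this criterion, with probability $1-O(e^{-cn})$, the equation has a unique solution and the method converges linearly from every starting vector. For $B_0=0$, $B_1$ nonsingular and $b\ne0$, the criterion is sharp for the standard absolute value equation. For nonnegative splittings without over-relaxation it is then sharp over every product of circular cones. The main tool is a small-gain theorem for arbitrary nonexpansive maps in feedback with one Gaussian matrix.

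**Keywords** Circular cone, absolute value equation, matrix splitting, global convergence, random matrix, small-gain theorem.

**MSC(2010)** 65F10, 65H10, 60B20.

## 1. Introduction

We are concerned with the circular cone absolute value equation (CCAVE)

$$Ax+B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1.1}$$

Here $|x|=2P_{\mathcal L}(x)-x$, and $P_{\mathcal L}$ is the projection onto

$$\mathcal L=\mathcal L^{n_1}_{\theta_1}\times\dots\times\mathcal L^{n_r}_{\theta_r},\qquad \mathcal L^{\ell}_\theta=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{\ell-1}:\|x_2\|\le x_1\tan\theta\},$$

with $0<\theta_i<\pi/2$. Taking all $n_i=1$ gives the standard absolute value equation (AVE), and taking all $\theta_i=\pi/4$ gives the second-order cone equation. Newton methods for the conic equations are studied in [8, 11].

Extending the SOR-like method of Ke and Ma [9] (see also [5]), Lin [10] attached to each splitting $A=M-N$ and each $\omega>0$ the iteration

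$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}\big(Nx^{(k)}-y^{(k)}+b\big),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega B|x^{(k+1)}|.\end{cases} \tag{1.2}$$

The convergence conditions in [10] use spectral norms. That paper observes convergence when they fail and asks for a more precise condition.

In this paper we locate the convergence threshold for a class of large random problems. Let

$$B=B_0+B_1W,$$

where $W$ has independent $N(0,1/n)$ entries and $A,M,B_0,B_1,b,\mathcal L$ are deterministic. Put $R=I-\omega M^{-1}A$. We assume throughout that, for constants $L\ge1$ and $0<\mu<1$ independent of $n$,

$$\|R^l\|\le L\mu^l\ \ (l\ge0),\qquad |1-\omega|\le\mu,\qquad \|M^{-1}B_0\|,\ \|M^{-1}B_1\|\le L. \tag{1.3}$$

In particular $A$ is nonsingular. For $|z|<1/\mu$, $j=0,1$ and $\mu<\rho\le1$, define

$$G_j(z)=\frac{-\omega^2z}{1-(1-\omega)z}\big((1-z)M+\omega zA\big)^{-1}B_j,$$

$$\gamma(\rho)=\max_{|z|=1/\rho}\|G_0(z)\|+\max_{|z|=1/\rho}\frac{\|G_1(z)\|_F}{\sqrt n},\qquad \nu=\frac{\|A^{-1}B_1\|_F}{\sqrt n}. \tag{1.4}$$

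We prove the following, with each strict inequality understood to hold uniformly in $n$.

1. If $\gamma(\rho)<1$ for some $\rho<1$, then with probability $1-O(e^{-cn})$ the equation has a unique solution, and (1.2) converges with factor $\rho$ from every starting pair. The number, sizes and angles of the cones are arbitrary (Theorem 4.1).
2. Let $B_0=0$, $B_1$ be nonsingular and $b\ne0$. For the standard AVE, $\gamma(\rho)>1$ excludes convergence with factor $\rho$, even locally, with probability tending to one (Theorem 5.1(b)).
3. For the same data and any product of circular cones, $\nu>1$ implies with high probability that no solution is stable (Theorem 5.1(a)). Thus the criterion is sharp for every cone when $\gamma(1)=\nu$, which holds for nonnegative splittings with $\omega\le1$.

The closest earlier work concerns random neural networks $x\mapsto sW\phi(x)$, where $\phi$ acts componentwise with slope at most one. The spectral norm gives stability for $s<1/2$, while mean-field and linearization arguments point to the threshold $s=1$ [1, 12, 16]. Zhang, Miller and Wang [18] proved contraction for $s<1$ for a pair of states fixed before $W$ is drawn. As explained in [15], this does not cover all states at once. State evolution [4] likewise treats starting vectors independent of $W$ and finitely many steps. For linear maps, the threshold is given by Geman's theorem [7], and the normalized Frobenius norm describes the edge of the limiting spectrum in [2].

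Our starting vector may depend on $W$, the nonlinearity is not componentwise, and the splitting gives the iteration a memory. Theorem 3.1 handles these difficulties together. It is a random counterpart of the classical small-gain theorem [17]. The proofs use two established ideas: removing a few rows of $W$, as in the cavity method (see [13]), and counting equilibria by the Kac–Rice formula, as in [16].

Section 2 collects facts on circular cones and Gaussian matrices. Section 3 proves the small-gain theorem, and Section 4 the convergence theorem. Section 5 treats sharpness and examples, and Section 6 concludes.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\operatorname{spr}$ the spectral radius. We put $\operatorname{rad}S=\sup_{x\in S}\|x\|$. Positive constants $C,c$ may change from line to line and depend only on the fixed parameters of the statement, never on $n$. "With high probability" means with probability at least $1-Ce^{-cn}$. We may therefore always assume that $n$ is large.

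## 2. Preliminaries

The following facts come from Moreau's decomposition and the explicit formula for $|x|$; see [10, Section 2].

**Proposition 2.1.** *The map $x\mapsto|x|$ is positively homogeneous and semialgebraic. It satisfies $\|\,|x|\,\|=\|x\|$ and $\|\,|x|-|y|\,\|\le\|x-y\|$.*

The next observation says that, around any point, the absolute value has only polynomially many different scales.

**Proposition 2.2.** *Fix $x\in\mathbb R^n$, $\Delta\ge1$ and $0<\delta\le1$. For $t>0$ put $\psi_t(v)=|tx+v|-t|x|$. There is a set $\mathcal T$ of at most $C(\Delta/\delta)^4n^3$ positive numbers, with $C$ absolute, such that every $t>0$ has a $t'\in\mathcal T$ with*

$$\sup_{\|v\|\le\Delta}\|\psi_t(v)-\psi_{t'}(v)\|\le\delta .$$

**Proof.** Consider the $i$-th block. Choose a subspace $V_i$ of dimension $\min\{3,n_i\}$ containing the axis of the cone and the block $x_i$. Orthogonal maps that fix the axis and $x_i$ commute with $\psi_t$, and every vector of the block is the image of a vector of $V_i$ under such a map. So it suffices to consider $v\in V_i$.

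For such $v$, the curve $t\mapsto\psi_t(v)$ lies in $V_i$ and is given by the formula for a circular cone of dimension at most three. Its coordinates belong to a fixed semialgebraic family with parameters $(\tan\theta_i,x_i,v)$. By cell decomposition [6, Chapter 3], their number of intervals of monotonicity is bounded by an absolute constant. Since $\|\psi_t(v)\|\le\|v\|$, the curve has length at most $C\|v\|$.

Let $\varepsilon=\delta/(3\sqrt n)$. In the ball of radius $\Delta$ of each $V_i$, take an $\varepsilon$-net with at most $(3\Delta/\varepsilon)^3$ points. Let $\lambda(t)$ be the total length, up to time $t$, of the curves of all net points. Then $\lambda\le Cn\Delta(\Delta/\varepsilon)^3$. Choose $\mathcal T$, of size at most $Cn(\Delta/\varepsilon)^4$, so that $\lambda(\mathcal T)$ is $\varepsilon$-dense in the range of $\lambda$.

All $\psi_t$ are nonexpansive. Hence $|\lambda(t)-\lambda(t')|\le\varepsilon$ gives an error of at most $3\varepsilon$ in each block, and at most $\delta$ in total. □

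We use three standard Gaussian facts; see [14].

- **(G1)** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(\pm(F-\mathbb EF)>t)\le e^{-t^2/(2\ell^2)}$ and $\mathbb Ee^F\le e^{\mathbb EF+\ell^2/2}$. For Lipschitz or polynomial $F$, we have $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.
- **(G2)** A standard Gaussian $m\times\ell$ matrix has expected norm at most $\sqrt m+\sqrt\ell$. Hence $\mathbb P(\|W\|>3)\le e^{-n/2}$.
- **(G3)** (Sudakov–Fernique) If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

Fix an integer $m\ge1$. For a compact subset $S\ni0$ of a Euclidean space, define

$$\tau(S)=\frac1{\sqrt m}\,\mathbb E\sup_{x\in S}\|(Hx)^+\|,$$

where $H$ is a standard Gaussian matrix with $m$ rows and $(\cdot)^+$ is the componentwise positive part. This variant of the Gaussian width also controls the radius of $S$. The positive part is needed for property (2) below.

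**Lemma 2.1.**

(1) *$\tau$ is monotone under inclusion and positively homogeneous, and $\tau(S+S')\le\tau(S)+\tau(S')$.*

(2) *If $\varphi$ is nonexpansive and $\varphi(0)=0$, then $\tau(\varphi(S))\le\tau(S)$.*

(3) *$\operatorname{rad}S\le\sqrt{2\pi}\,\tau(S)$. If $S$ lies in a subspace of dimension $\ell$, then $\tau(S)\le(1+\sqrt{\ell/m})\operatorname{rad}S$.*

(4) *Let $Y$ be a centered Gaussian matrix of the size of $H$, whose entries have joint covariance at most $s^2I$. For $\eta>0$, each of the inequalities*

$$\sup_{x\in S}\|(Yx)^+\|\le s(1+\eta)\sqrt m\,\tau(S),\qquad \sup_{x\in S}\|(Hx)^+\|\ge(1-\eta)\sqrt m\,\tau(S)$$

*fails with probability at most $e^{-\eta^2m/(4\pi)}$.*

**Proof.** Part (1) is immediate.

Since $0\in S$, the supremum defining $\tau$ equals the supremum of $\langle a,Hx\rangle$ over $x\in S$ and unit vectors $a\ge0$. With $\beta=\langle a,a'\rangle\in[0,1]$,

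$$\mathbb E\big(\langle a,Hx\rangle-\langle a',Hx'\rangle\big)^2=(1-\beta)(\|x\|^2+\|x'\|^2)+\beta\|x-x'\|^2 .$$

Applying $\varphi$ to $x$ and $x'$ does not increase this quantity, so (G3) gives (2).

For a standard Gaussian $g\in\mathbb R^m$ we have $\mathbb E\|g^+\|\ge m^{-1/2}\sum_i\mathbb Eg_i^+=\sqrt{m/(2\pi)}$. This and (G2) give (3).

The function $F(H)=\sup_{x\in S}\|(Hx)^+\|$ is convex, and it is Lipschitz with constant $\operatorname{rad}S\le\sqrt{2\pi}\,\tau(S)$. The matrix $sH$ has the law of $Y$ plus an independent centered Gaussian matrix. Jensen's inequality gives $\mathbb EF(Y)\le s\,\mathbb EF(H)$, and (4) follows from (G1). □

**Lemma 2.2.** *Let $\Lambda$ be a centered Gaussian matrix with $\ell$ columns. Suppose that for every unit vector $\beta$ we have $\mathbb E\|\Lambda\beta\|^2\le s^2$ and $\operatorname{Cov}(\Lambda\beta)\preceq(L^2/n)I$. If $\eta>0$ and $s+\eta\le1$, then*

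$$\mathbb P(\|\Lambda\|>s+\eta)\le(9/\eta)^\ell e^{-\eta^2n/(8L^2)}.$$

**Proof.** Take an $\eta/4$-net of the unit sphere with at most $(9/\eta)^\ell$ points. By (G1), $\|\Lambda\beta\|\le s+\eta/2$ on this net, except with the stated probability. In that case $\|\Lambda\|\le(s+\eta/2)/(1-\eta/4)\le s+\eta$. □

## 3. A small-gain theorem for Gaussian feedback

Fix a horizon $T$ and let $\mathcal H=(\mathbb R^n)^T$. An $n\times n$ matrix acts on $\mathcal H$ block by block. The projection $\pi_j$ keeps the first $j$ blocks of a sequence. A linear map is *strictly causal* if its $t$-th output block depends only on the input blocks $1,\dots,t-1$.

Let $\varphi_t:\mathbb R^n\to\mathbb R\times\mathbb R^n$ be nonexpansive maps with $\varphi_t(0)=0$, and write $\varphi(x)=(\varphi_t(x_t))_{t\le T}$. Let $Z$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Consider the system

$$x=f+\mathbf Du+\mathbf Fa+\mathbf GZv,\qquad u=(a,v)=\varphi(x), \tag{3.1}$$

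where $x,f,v\in\mathcal H$, $a\in\mathbb R^T$, and $\mathbf D,\mathbf F,\mathbf G$ are strictly causal linear maps. The maps $\varphi_t,\mathbf D,\mathbf F,\mathbf G$ are deterministic. By causality, (3.1) has a unique solution $x(f),u(f)$.

For $\alpha\in\mathbb R^T$, define $\mathbf G_\alpha:\mathbb R^n\to\mathcal H$ by $\mathbf G_\alpha y=\mathbf G(\alpha\otimes y)$.

**Theorem 3.1.** *Let $\sigma<1$ and $L\ge1$. Suppose that $\sigma_0+\sigma_1\le\sigma$ and*

$$\|\mathbf D\|\le\sigma_0,\quad\|\mathbf F\|\le\sigma_1,\quad\|\mathbf G\|\le L,\quad\|\mathbf G_\alpha\|_F\le\sigma_1\sqrt n\,\|\alpha\|\ \ (\alpha\in\mathbb R^T). \tag{3.2}$$

*Then for each $\Delta>0$, with probability at least $1-Ce^{-cn}$,*

$$\sup_{\|f\|\le\Delta}\|u(f)\|\le C_0T^{5/2}\Delta .$$

*Here $C_0$ depends only on $\sigma,L$, and $C,c$ depend only on $\sigma,L,T$.*

**Proof.** Put

$$\eta=\frac{1-\sigma}{20},\qquad\Gamma=\frac4{1-\sigma},\qquad m=\lfloor\kappa n/T^4\rfloor,$$

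where $\kappa=\kappa(\sigma,L)>0$ is so small that $9L\Gamma\sqrt\kappa\le\eta$ and $\kappa\log(9/\eta)\le\eta^2/(16L^2)$. We may assume $m\ge T$. For a compact set $S\ni0$ in $\mathcal H$, let $U_j=\{\pi_ju(f):f\in S\}$.

*Claim.* For $0\le j\le T$, every system satisfying (3.2) and every deterministic $S$, we have $\tau(U_j)\le\Gamma\tau(S)$ with high probability, uniformly in the system and in $S$.

We use induction on $j$, starting from $U_0=\{0\}$. Assume the claim for some $j<T$.

*Step 1. A system with a few rows of $Z$ removed.* Let $H$ be a standard Gaussian $m\times nT$ matrix independent of $Z$. Let $\Pi$ be the orthogonal projection onto the range of $\mathbf F$, which has dimension at most $T$. The matrices $H_1=H\Pi$ and $H_2=H(I-\Pi)$ are independent.

Let $E\subset\mathbb R^n$ be spanned by all blocks of all rows of $H_2\mathbf G$ and of $\Pi\mathbf G$. Let $P$ be the orthogonal projection onto $E$. Then

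$$\dim E\le mT+T^2\le2mT,\qquad H_2\mathbf G=H_2\mathbf GP,\qquad\Pi\mathbf G=\Pi\mathbf GP .$$

Put $\varrho=3T\sqrt{m/n}\,\Gamma\tau(S)$ and $\mathcal E=\{y\in E^T:\|y\|\le\varrho\}$. By Lemma 2.1(3),

$$\tau(\mathbf G\mathcal E)\le3TL\varrho\le\eta\,\tau(S). \tag{3.3}$$

Let $\tilde u(f)$ solve (3.1) with $\mathbf G$ replaced by $\mathbf G(I-P)$. This system also satisfies (3.2). Define

$$\tilde U=\{\pi_j\tilde u(f):f\in S+\mathbf G\mathcal E\}.$$

The induction hypothesis, applied conditionally on $H_2$, gives with high probability

$$\tau(\tilde U)\le(1+\eta)\Gamma\tau(S). \tag{3.4}$$

The set $\tilde U$ is determined by the pair $\mathcal F=(H_2,(I-P)Z)$. Given $\mathcal F$, the matrices $H_1$ and $PZ$ are independent and centered Gaussian. In an orthonormal basis of $E$, the matrix $\sqrt n\,PZ$ is then standard Gaussian.

*Step 2. With high probability $U_j\subset\tilde U$.* Add independent rows to $\sqrt n\,PZ$ and cut it into $2T$ standard Gaussian matrices $H^{(i)}$ of size $m\times n$. Then

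$$n\|PZv\|^2\le\sum_{i\le2T}\ \sum_{t\le T}\ \sum_\pm\|(\pm H^{(i)}v_t)^+\|^2 .$$

For each $t$, the set $\{v_t:(a,v)\in\tilde U\}$ is a nonexpansive image of $\tilde U$. Apply Lemma 2.1(2) and (4) to the $4T^2$ terms, conditionally on $\mathcal F$. Together with (3.4), this gives with high probability

$$\sup_{(a,v)\in\tilde U}\|PZv\|\le2T\sqrt{m/n}\,(1+\eta)^2\Gamma\tau(S)\le\varrho . \tag{3.5}$$

Assume (3.5), fix $f\in S$, and write $u(f)=(a,v)$. We show that $\pi_iu(f)\in\pi_i\tilde U$ for $i=0,\dots,j$. The case $i=0$ is trivial. If the statement holds for some $i<j$, then $y=PZ\pi_iv$ belongs to $\mathcal E$ by (3.5). By strict causality, $x(f)$ satisfies the first $i+1$ block equations of the modified system with input $f+\mathbf Gy$. Hence

$$\pi_{i+1}u(f)=\pi_{i+1}\tilde u(f+\mathbf Gy)\in\pi_{i+1}\tilde U.$$

Thus $U_j\subset\tilde U$.

*Step 3. The gain of the random channel.* The set

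$$V=\{\mathbf Fa+(I-\Pi)\mathbf GZv:(a,v)\in U_j\}$$

depends only on $Z$. We have

$$H\big(\mathbf Fa+(I-\Pi)\mathbf GZv\big)=H_1\mathbf Fa+H_2\mathbf GPZv=:Y(a,v).$$

Given $\mathcal F$, the map $Y$ is a centered Gaussian matrix. We bound its covariance.

Let $g_i$ be the $i$-th row of $H$ and $h_{it}$ the $t$-th block of the $i$-th row of $H_2\mathbf G$, both written as columns. For $\beta=(\beta_1,\dots,\beta_m)\in(\mathbb R^T)^m$, put

$$\Lambda\beta=\frac1{\sqrt n}\sum_{i,t}\beta_{it}h_{it}=\frac1{\sqrt n}\sum_i\mathbf G_{\beta_i}^\top(I-\Pi)g_i .$$

For unit $\beta$, (3.2) gives $\mathbb E\|\Lambda\beta\|^2\le\sigma_1^2$ and $\operatorname{Cov}(\Lambda\beta)\preceq(L^2/n)I$. By Lemma 2.2 and the choice of $\kappa$, we have $\|\Lambda\|\le\sigma_1+\eta$ with high probability. This event depends only on $H_2$.

Let $\Xi$ be any matrix of the size of $Y$. Denote by $\Xi_0$ its $m\times T$ submatrix belonging to $a$. For $1\le l\le n$, denote by $\Xi_l$ its $m\times T$ submatrix belonging to the $l$-th coordinates of $v_1,\dots,v_T$. The columns of $PZ$ are conditionally independent, so on the event above

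$$\operatorname{Var}\big(\langle\Xi,Y\rangle\mid\mathcal F\big)=\|\mathbf F\Xi_0^\top\|_F^2+\sum_{l=1}^n\|\Lambda\Xi_l\|^2\le(\sigma_1+\eta)^2\|\Xi\|_F^2 .$$

Apply Lemma 2.1(4) to $H$ and $V$ given $Z$, and to $Y$ and $\tilde U$ given $\mathcal F$. By Step 2, with high probability,

$$(1-\eta)\sqrt m\,\tau(V)\le\sup_{w\in V}\|(Hw)^+\|\le\sup_{u\in\tilde U}\|(Yu)^+\|\le(\sigma_1+\eta)(1+\eta)\sqrt m\,\tau(\tilde U).$$

Since $(1+\eta)^2/(1-\eta)\le1+4\eta$, (3.4) yields

$$\tau(V)\le(\sigma_1+5\eta)\Gamma\tau(S). \tag{3.6}$$

*Step 4. Closing the induction.* For $f\in S$, write $u'=\pi_ju(f)=(a',v')$. By causality,

$$\pi_{j+1}u(f)=\pi_{j+1}\varphi\Big(f+\mathbf Du'+\big[\mathbf Fa'+(I-\Pi)\mathbf GZv'\big]+\Pi\mathbf GPZv'\Big).$$

The argument of $\varphi$ lies in $S+\mathbf D\tilde U+V+\Pi\mathbf G\mathcal E$. Lemma 2.1 and (3.3)–(3.6) give

$$\tau(U_{j+1})\le\big(1+\eta+(\sigma+6\eta)\Gamma\big)\tau(S)\le\Gamma\tau(S).$$

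This proves the claim.

Finally, take $j=T$ and let $S$ be the ball of radius $\Delta$. By Lemma 2.1(3),

$$\operatorname{rad}U_T\le\sqrt{2\pi}\,\Gamma\big(1+\sqrt{nT/m}\big)\Delta\le C_0T^{5/2}\Delta .\qquad\square$$

## 4. Convergence of the generalized SOR-like methods

Let $x^*$ solve (1.1), and define the iteration error

$$e^{(k)}=\big(x^{(k)}-x^*,\ M^{-1}(y^{(k)}-B|x^*|)\big).$$

Put

$$\mathcal A=\begin{pmatrix}R&-\omega I\\0&(1-\omega)I\end{pmatrix},\qquad\mathcal B_j=\begin{pmatrix}0\\\omega M^{-1}B_j\end{pmatrix},\qquad\mathcal C=(I\ \ 0).$$

For a map $\psi:\mathbb R^n\to\mathbb R^n$, let

$$\Phi_\psi(e)=\mathcal Ae+(\mathcal B_0+\mathcal B_1W)\,\psi(\mathcal C\mathcal Ae). \tag{4.1}$$

Then (1.2) reads $e^{(k+1)}=\Phi_\psi(e^{(k)})$ with $\psi(v)=|x^*+v|-|x^*|$.

We have $\mathcal C\mathcal B_j=0$. Assumption (1.3) and block inversion of $I-z\mathcal A$ give

$$\|\mathcal A^l\|\le C(l+1)\mu^l,\qquad G_j(z)=\sum_{l\ge1}\mathcal C\mathcal A^l\mathcal B_j\,z^l. \tag{4.2}$$

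Hence $\gamma$ is Lipschitz on compact subintervals of $(\mu,1]$, uniformly in $n$. It is nonincreasing by the maximum principle.

**Theorem 4.1.** *Fix $L\ge1$, $0<\mu<\rho<1$ and $\sigma<1$. Assume (1.3) and $\gamma(\rho)\le\sigma$. For every product of circular cones and every fixed $b$, with probability at least $1-Ce^{-cn}$, CCAVE (1.1) has a unique solution $x^*$ and*

$$\|e^{(k)}\|\le C\rho^k\|e^{(0)}\|\qquad\text{for all }k\ge0\text{ and all }x^{(0)},y^{(0)}\in\mathbb R^n. \tag{4.3}$$

*The constants depend only on $L,\mu,\rho,\sigma$. The same holds if $x^*$ is fixed in advance and $b:=Ax^*+B|x^*|$.*

By the Lipschitz property of $\gamma$, the condition $\gamma(1)\le\sigma<1$ already gives (4.3) with some $\rho=\rho(L,\mu,\sigma)<1$.

When $b$ is fixed, the solution, and hence $\psi$, depends on $W$. We first show how to remove this dependence.

Let $b\ne0$. By homogeneity we may assume that $\tilde b=A^{-1}b$ has norm one. Put $K_j=G_j(1)=-A^{-1}B_j$, so that $\|K_j\|\le C$, and suppose that $\|K_0\|$ is bounded by a constant less than one. For $y\in\mathbb R^n$, let $x(y)$ be the unique solution of

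$$x=K_0|x|+K_1y+\tilde b .$$

Put $w(y)=|x(y)|$ and $s(y)=\|x(y)\|$. The solutions of (1.1) are the vectors $x(y)$ with

$$y=Ww(y). \tag{4.4}$$

They are nonzero, since $b\neq0$.

The map $w$ is semialgebraic. Choose an open set $\mathcal O$ on which $w$ is smooth and nonzero, and whose complement is semialgebraic of dimension less than $n$. On $\mathcal O$, the derivative $J=w'(y)$ satisfies

$$\|Jv\|\le\frac{\|K_1v\|}{1-\|K_0\|},\qquad\|w(y)-Jy\|\le\frac1{1-\|K_0\|}. \tag{4.5}$$

The first bound is the usual contraction estimate. For the second, note that $\lambda x(y)$ solves the equation with data $(\lambda y,\lambda\tilde b)$. Hence $\|w(\lambda y)-\lambda w(y)\|\le|\lambda-1|/(1-\|K_0\|)$, and we differentiate at $\lambda=1$.

For $y\in\mathcal O$, put

$$p=p(y)=\frac y{s(y)},\qquad q=\frac{w(y)}{s(y)},\qquad W_y=pq^\top+Z(I-qq^\top),$$

with $Z$ as in Section 3. The matrix $W_y$ has the law of $W$ conditioned on (4.4). Let $p'$ denote an $N(0,I/n)$ vector.

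**Lemma 4.1.** *Almost surely all solutions of (4.4) lie in $\mathcal O$. There is a measure $\mathfrak m$ on $\mathcal O$ such that, for every Borel set $\mathcal P$ of pairs $(y,W)$,*

$$\begin{aligned}&\mathbb P\big(\text{some solution }y\text{ of (4.4) has }(y,W)\in\mathcal P\big)\\&\qquad\le Ce^{-cn}+\int\mathbb E\Big[|\det(I-W_yJ)|\,\mathbf 1\{\|W_y\|\le3,\ (y,W_y)\in\mathcal P\}\Big]\,\mathfrak m(dy),\end{aligned} \tag{4.6}$$

*and, for every Borel set $\mathcal N\subset\mathbb R^n$,*

$$\mathfrak m\{y:p(y)\in\mathcal N\}\le Cn^2\,\mathbb P\big(\lambda p'\in\mathcal N\text{ for some }\lambda\in[1,1+1/n]\big). \tag{4.7}$$

**Proof.** The pairs $(y,W)$ that satisfy (4.4) with $y\notin\mathcal O$ form a semialgebraic set of dimension at most $(n-1)+(n^2-n)$. Its projection to $W$ is therefore a null set.

Let $g$ be the density of $p'$. The Kac–Rice formula [3, Chapter 6], which here is the coarea formula on the manifold (4.4), states that for Borel $\Theta\ge0$

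$$\mathbb E\sum_{y\in\mathcal O:\ y=Ww(y)}\Theta(y,W)=\int_{\mathcal O}\mathbb E\big[|\det(I-W_yJ)|\,\Theta(y,W_y)\big]\,s(y)^{-n}g\big(y/s(y)\big)\,dy .$$

Take $\Theta=\mathbf 1\{\|W\|\le3,\ (y,W)\in\mathcal P\}$. The event $\|W\|>3$ is covered by (G2).

Suppose that (4.4) holds and $\|W\|\le3$. Then $\|y\|\le3s(y)$, so $1=\|\tilde b\|\le Cs(y)$. Thus $s(y)\ge s_0$ for a constant $s_0>0$. If $s(y)$ exceeds a large constant, the equation for $x(y)$ gives $\|y\|\ge cs(y)$, while (4.5) gives

$$\|(I-WJ)y\|=\|W(w(y)-Jy)\|\le C.$$

Since $\|I-WJ\|\le C$, we then have $|\det(I-WJ)|\le C_1^n/s(y)$ for a constant $C_1\ge1$.

Put $s_j=s_0(1+1/n)^j$. On the shell $s_{j-1}\le s(y)<s_j$,

$$s(y)^{-n}g\big(y/s(y)\big)\le3\,s_j^{-n}g(y/s_j),$$

and the right side is three times the density of $s_jp'$. So the shells with $s_{j-1}\ge(2C_1)^n$ contribute at most $\sum_j3C_1^n/s_{j-1}\le3(n+1)2^{-n}$.

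Let $\mathfrak m$ have density $s^{-n}g(y/s)$ on the remaining $O(n^2)$ shells. This gives (4.6). If $y=s_jp'$ lies in the $j$-th shell, then $p(y)=\lambda p'$ with $\lambda\in[1,1+1/n]$, which gives (4.7). □

**Lemma 4.2.** *If $\gamma(1)\le\sigma<1$ and $\|p(y)\|\le3$, then $\mathbb E\det(I-W_yJ)^2\le C$.*

**Proof.** Write $I-W_yJ=Y-ZJ'$, where $Y=I-pq^\top J$ and $J'=(I-qq^\top)J$. By (4.5),

$$\|J'\|_F\le\frac{\sigma-\|K_0\|}{1-\|K_0\|}\sqrt n\le\sigma\sqrt n.$$

The matrix $Y$ has at most one singular value larger than one, and $\|Y\|\le C$. By orthogonal invariance of $Z$ we may take $J'=\operatorname{diag}(d_i)$ without changing the singular values of $Y$.

Expand the determinant in minors of $Z$. Distinct minors are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!/n^j$. Hence

$$\mathbb E\det(Y-ZJ')^2=\sum_j\frac{j!}{n^j}\sum_{|\mathsf J|=j}\Big(\prod_{i\in\mathsf J}d_i^2\Big)\sum_{|\mathsf I|=j}\det(Y_{\mathsf I^c,\mathsf J^c})^2 .$$

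By the Cauchy–Binet formula, the innermost sum is a principal minor of $Y^\top Y$. It is at most $C$ by interlacing. Also $j!\sum_{|\mathsf J|=j}\prod_{i\in\mathsf J}d_i^2\le\|J'\|_F^{2j}$. The total is therefore at most $C\sum_j\sigma^{2j}$. □

**Proof of Theorem 4.1.** Choose $\rho_1\in(\mu,\rho)$, depending only on the fixed parameters, with $\gamma(\rho_1)\le(1+\sigma)/2$. Put

$$\eta=\frac{1-\sigma}8,\qquad\sigma_0=\max_{|z|=1/\rho_1}\|G_0(z)\|,\qquad\sigma_1=2\eta+\max_{|z|=1/\rho_1}\frac{\|G_1(z)\|_F}{\sqrt n}.$$

Then $\sigma_0+\sigma_1\le(3+\sigma)/4<1$.

For a horizon $T$ to be chosen, let $\mathbf G^{(j)}$ be the strictly causal map with blocks $\rho_1^{i-t}\mathcal C\mathcal A^{t-i}\mathcal B_j$, $1\le i<t\le T$. Put $\mathbf G=\mathbf G^{(1)}$. By (4.2) and Parseval's identity,

$$\|\mathbf G^{(0)}\|\le\sigma_0,\qquad\|\mathbf G\|\le C_2,\qquad\|\mathbf G_\alpha\|_F\le(\sigma_1-2\eta)\sqrt n\,\|\alpha\|,$$

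with $C_2$ independent of $T$.

Call $p\in\mathbb R^n$ *admissible* if the map $\mathbf F_p:\alpha\mapsto\mathbf G_\alpha p$ has norm at most $\sigma_1$. Lemma 2.2 gives $\|\mathbf F_{p'}\|\le\sigma_1-\eta$ with high probability. Hence

$$\mathbb P\big(\lambda p'\text{ is not admissible for some }\lambda\in[1,1+1/n]\big)\le Ce^{-cn}. \tag{4.8}$$

In Steps 1 and 2 we let $W=pq^\top+Z(I-qq^\top)$ with deterministic $p,q$. Either $\|q\|=1$ and $p$ is admissible, or $p=q=0$. The second case is the original Gaussian matrix.

*Step 1. One nonlinearity.* We show that for a suitable constant $T$ and every deterministic nonexpansive $\psi$ with $\psi(0)=0$,

$$\mathbb P\Big(\|W\|\le3,\ \sup_{\|e\|\le1}\|\Phi_\psi^T(e)\|>\tfrac12\rho^T\Big)\le Ce^{-cn}, \tag{4.9}$$

where $\Phi_\psi^T$ is the $T$-fold iterate. For $e_t=\Phi_\psi^t(e)$, equation (4.1) gives

$$e_t=\mathcal A^te+\sum_{i=1}^t\mathcal A^{t-i}(\mathcal B_0+\mathcal B_1W)\psi(\mathcal Ce_i). \tag{4.10}$$

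Set $x_t=\rho_1^{-t}\mathcal Ce_t$, $f_t=\rho_1^{-t}\mathcal C\mathcal A^te$ and $w_t=\rho_1^{-t}\psi(\rho_1^tx_t)$. Then $x=f+\mathbf G^{(0)}w+\mathbf GWw$. This is system (3.1) with

$$\varphi_t(x_t)=\big(q^\top w_t,\ (I-qq^\top)w_t\big),\qquad\mathbf F=\mathbf F_p,\qquad\mathbf D(a,v)=\mathbf G^{(0)}\big(a\otimes q+(I-qq^\top)v\big).$$

For $\|e\|\le1$, the norm of $f$ is bounded independently of $T$. Theorem 3.1 therefore gives, with high probability, $\|w\|\le C_3T^{5/2}$ for all such $e$. If also $\|W\|\le3$, then (4.10) yields $\|e_T\|\le C_4T^{5/2}\rho_1^T$. The constants $C_3,C_4$ do not depend on $T$. Fixing $T$ with $C_4T^{5/2}\rho_1^T\le\rho^T/2$ proves (4.9).

*Step 2. All scales.* When $\|W\|\le3$, the maps $\Phi_\psi$ fix zero and are uniformly Lipschitz. During $T$ steps from the unit ball, the arguments of $\psi$ stay in a ball of constant radius $\Delta$. Changing $\psi$ by at most $\delta$ on that ball changes $\Phi_\psi^T$ by at most $C\delta$. Fix $\delta$ with $C\delta\le\rho^T/2$.

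Let $x^*$ be deterministic and put $\psi_t(v)=|tx^*+v|-t|x^*|$. Apply (4.9) to the $O(n^3)$ maps given by Proposition 2.2. With high probability, either $\|W\|>3$, or $\|\Phi_{\psi_t}^T(e)\|\le\rho^T$ for all $t>0$ and all $\|e\|\le1$. Since $\Phi_{\psi_1}(e)=\Phi_{\psi_t}(te)/t$, the second alternative implies

$$\|\Phi_{\psi_1}^T(e)\|\le\rho^T\|e\|\qquad\text{for all }e. \tag{4.11}$$

If $x^*$ is a solution and $\|W\|\le3$, then (4.11) implies (4.3). It also implies uniqueness, since any other solution would give a second fixed point of (1.2). Taking $p=q=0$ proves the theorem for a prescribed solution, and in particular for $b=0$.

*Step 3. Existence for fixed $b\ne0$.* Take $p=q=0$. Apply (4.9) and the same approximation argument to the maps $\psi=\lambda|\cdot|$, $0\le\lambda\le1$. With high probability, none of the corresponding homogeneous maps $\Phi_\psi$ has a nonzero fixed point.

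A solution of $Ax+\lambda B|x|=0$ gives the fixed point $(x,\lambda M^{-1}B|x|)$, so it must be zero. By compactness, $\|Ax+\lambda B|x|\,\|\ge\varepsilon\|x\|$ for some $\varepsilon>0$ and all $\lambda\in[0,1]$. The solutions of $x=\lambda A^{-1}(b-B|x|)$, $0\le\lambda\le1$, thus form a bounded set. Schaefer's fixed point theorem gives a solution for $\lambda=1$.

*Step 4. The solution satisfies (4.11).* We have $\|K_0\|\le\gamma(1)\le\sigma$, so Lemmas 4.1 and 4.2 apply. Let $\mathcal P$ be the set of pairs $(y,W)$ for which (4.11) fails with $x^*=x(y)$.

The integrand in (4.6) vanishes if $\|p(y)\|>3$. By Lemma 4.2 it is always at most $C$. If $p(y)$ is admissible, Step 2 and the Cauchy–Schwarz inequality bound it by $Ce^{-cn}$.

By (4.7) and (4.8), the total mass of $\mathfrak m$ is at most $Cn^2$, and the set where $p(y)$ is not admissible has mass at most $Cn^2e^{-cn}$. Hence, with high probability, every solution satisfies (4.11). Together with Step 3, this proves the theorem. □

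**Remark 4.1.** For $B_1=0$, the condition $\gamma(1)<1$ is the classical small-gain condition. It follows from the hypothesis of either Theorem 3.1 or Theorem 3.2 of [10]. Indeed, each forces the nonnegative $2\times2$ comparison matrix of that paper to have spectral radius below one. With $\phi=|1-\omega|+\omega\|M^{-1}N\|$, this gives

$$\phi<1,\qquad\omega^2\|M^{-1}\|\,\|B\|<(1-|1-\omega|)(1-\phi).$$

Since $\|R\|\le\phi$, we obtain $\gamma(1)<1$.

## 5. Sharpness and examples

In this section $B_0=0$, the matrix $B_1$ is nonsingular, and $b\ne0$. Then $x(y)=K_1y+\tilde b$ is an affine bijection, and Lemma 4.1 shows that almost surely $|\cdot|$ is smooth near every solution. If $D$ is its derivative at a solution, the Jacobian of the iteration there is

$$\mathcal J=\mathcal A+\mathcal B_1WD\,\mathcal C\mathcal A .$$

By (4.2),

$$\det(I-z\mathcal J)=\det(I-z\mathcal A)\,\det(I-G_1(z)WD),\qquad|z|<1/\mu. \tag{5.1}$$

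If (4.3) holds near the solution with any finite constant, differentiation gives $\operatorname{spr}\mathcal J\le\rho$. If $\operatorname{spr}\mathcal J>1$, the solution is an unstable fixed point of (1.2).

**Theorem 5.1.** *Assume (1.3), with $B_0=0$, $B_1$ nonsingular and $b\ne0$. Fix $\sigma>1$.*

(a) *Let $\mathcal L$ be any product of circular cones. If $\nu\ge\sigma$, then with high probability every solution of (1.1), if there is one, has $\operatorname{spr}\mathcal J>1$.*

(b) *Let all $n_i=1$ and fix $\rho\in(\mu,1]$. If $\gamma(\rho)\ge\sigma$, then with probability tending to one every solution has $\operatorname{spr}\mathcal J>\rho$.*

The proof rests on two determinant estimates.

**Lemma 5.1.** *Fix $\rho\in(\mu,1]$ and $\varepsilon>0$. Let $D,p,q$ be deterministic, with $\|D\|\le1$ and $\|q\|\in\{0,1\}$. Let $W=pq^\top+Z(I-qq^\top)$. With probability at least $1-Ce^{-cn^2}$,*

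$$\|W\|\le3\ \text{ and }\ \operatorname{spr}\mathcal J\le\rho\quad\Longrightarrow\quad\max_{|z|=1/\rho}|\det(I-G_1(z)WD)|\le e^{\varepsilon n}.$$

**Proof.** We first show that, for fixed $l$ and $\delta>0$,

$$\mathbb P\big(\|W\|\le3,\ |\operatorname{tr}\mathcal J^l-\operatorname{tr}\mathcal A^l|>\delta n\big)\le Ce^{-cn^2}. \tag{5.2}$$

The difference of traces is a bounded number of terms $\operatorname{tr}(X_1W\cdots X_jW)$, with $j\ge1$ and bounded deterministic $X_i$. Put $Z'=Z(I-qq^\top)$. If $\|W\|\le3$, then $\|Z'\|\le3$, and replacing $W$ by $Z'$ changes each term by $O(1)$, since $W-Z'$ has rank at most one.

Let $F=\operatorname{tr}(X_1Z'\cdots X_jZ')$. Gaussian integration by parts writes $\mathbb EF$ as a sum of $j-1$ terms $n^{-1}\mathbb E\operatorname{tr}(U^\top V)$, where $U,V$ are products of the remaining factors. So $\mathbb EF=O(1)$.

As a function of $\sqrt n\,Z$, the gradient of $F$ has norm at most $C\|Z'\|^{j-1}$. Hence $\operatorname{Var}F=O(1)$, and $F$ is $C$-Lipschitz on the convex set $\{\|Z'\|\le3\}$. A $C$-Lipschitz extension from this set has bounded variance and equals $F$ with high probability, so its mean is $O(1)$. Applying (G1) to the extension proves (5.2).

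Now let $\operatorname{spr}\mathcal J\le\rho$, $|z|=1/\rho$ and $0<\kappa<1$. For $|\zeta|\le1$,

$$|1-\kappa\zeta|^2-\kappa|1-\zeta|^2=(1-\kappa)(1-\kappa|\zeta|^2)\ge0 .$$

Apply this to the $2n$ eigenvalues of $z\mathcal J$. Using (5.1) and $\operatorname{spr}\mathcal A\le\mu<\rho$, we obtain

$$\begin{aligned}\log|\det(I-G_1(z)WD)|&\le-n\log\kappa+C(1-\kappa)n+\log\left|\frac{\det(I-\kappa z\mathcal J)}{\det(I-\kappa z\mathcal A)}\right|\\&\le-n\log\kappa+C(1-\kappa)n+\sum_{l\ge1}\frac{\kappa^l}{l\rho^l}\,|\operatorname{tr}\mathcal J^l-\operatorname{tr}\mathcal A^l| .\end{aligned}$$

Choose $\kappa$ so that the first two terms total at most $\varepsilon n/3$. The $l$-th term of the series is at most $4n\kappa^l$, so the terms beyond some fixed index total at most $\varepsilon n/3$. The remaining finitely many terms are handled by (5.2). □

The second estimate uses the regularized determinant familiar from proofs of the circular law.

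**Lemma 5.2.** *Fix $L'\ge1$ and $\sigma>1$. Let $X\in\mathbb C^{n\times n}$ be deterministic, with $\|X\|\le L'$ and $\|X\|_F^2\ge\sigma n$. If $W$ has independent $N(0,1/n)$ entries, then $|\det(I-XW)|\ge e^{cn}$ with probability tending to one, uniformly in $X$.*

**Proof.** Put $Y=I-XW$ and $F(\delta)=\log\det(\delta^2I+Y^*Y)$. Let $\delta_0=n^{-1/3}$ and $\Omega=\{\|W\|\le3\}$.

*Step 1. $F(\delta_0)$ is large.* Let $\mathsf e_j$ be the $j$-th elementary symmetric function of the squared singular values of $X$. Expansion in minors of $W$ gives

$$\mathbb E|\det Y|^2=\sum_j\frac{j!\,\mathsf e_j}{n^j}.$$

For $j=\lfloor(\sigma-1)n/(2L'^2)\rfloor$, summing over ordered tuples of distinct indices gives $j!\,\mathsf e_j\ge(\sigma n-jL'^2)^j\ge((\sigma+1)n/2)^j$. Hence $\mathbb Ee^{F(\delta_0)}\ge e^{c_1n}$ for some $c_1>0$.

As a function of $\sqrt n\,W$, the variable $F(\delta_0)$ is $(L'/\delta_0)$-Lipschitz. By (G1), $F(\delta_0)\ge c_1n/2$ with probability tending to one. By Markov's inequality, it remains to prove

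$$\mathbb E\big[\mathbf 1_\Omega\,(F(\delta_0)-F(0))\big]=o(n). \tag{5.3}$$

*Step 2. The range $1/n\le\delta\le\delta_0$.* Put

$$Q=(\delta^2I+Y^*Y)^{-1},\qquad Q'=(\delta^2I+YY^*)^{-1},\qquad U=QY^*X.$$

Then $\|QY^*\|\le1/(2\delta)$, and differentiation gives

$$\frac{\partial U_{ji}}{\partial W_{ij}}=-\delta^2Q_{jj}(X^*Q'X)_{ii}+U_{ji}^2 .$$

Also $|\operatorname{tr}(WU)|=|\operatorname{tr}((I-Y)QY^*)|\le2n/\delta$. Gaussian integration by parts in $\mathbb E\operatorname{tr}(WU)$ therefore yields

$$\delta^2\,\mathbb E\big[\operatorname{tr}Q\,\operatorname{tr}(X^*Q'X)\big]\le\frac{2n^2}\delta+\frac{nL'^2}{4\delta^2}\le\frac{Cn^2}\delta .$$

On $\Omega$ we have

$$3\|Q'^{1/2}X\|_F\ge\|Q'^{1/2}(I-Y)\|_F\ge\sqrt{\operatorname{tr}Q}-\sqrt n,$$

and so $(\operatorname{tr}Q)^2\le4n^2+36\operatorname{tr}Q\,\operatorname{tr}(X^*Q'X)$. It follows that $\mathbb E[\mathbf 1_\Omega\operatorname{tr}Q]\le Cn\delta^{-3/2}$. Since $F'(\delta)=2\delta\operatorname{tr}Q$,

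$$\mathbb E\big[\mathbf 1_\Omega\,(F(\delta_0)-F(1/n))\big]\le Cn\sqrt{\delta_0}=o(n).$$

*Step 3. The range $0\le\delta\le1/n$.* The matrix $Y$ is almost surely invertible. Let $d_j$ be the distance from its $j$-th column to the span of the others, so that the $j$-th row of $Y^{-1}$ has norm $1/d_j$. By $\log(1+t)\le4t^{1/4}$ and the concavity of $t^{1/4}$,

$$F(1/n)-F(0)\le4n^{-1/2}\operatorname{tr}\big[(Y^*Y)^{-1/4}\big]\le4n^{-1/2}\sum_jd_j^{-1/2}.$$

Condition on all columns of $W$ except the $j$-th. Let $\xi$ be a unit normal to the other columns of $Y$. Then $d_j=|(\xi^*Y)_j|=\|Y^*\xi\|$.

If $\|X^*\xi\|\le1/6$, then $d_j\ge1/2$ on $\Omega$. Otherwise the real or imaginary part of $(\xi^*Y)_j$ is Gaussian with variance at least $1/(72n)$. In both cases $\mathbb E[\mathbf 1_\Omega d_j^{-1/2}]\le Cn^{1/4}$. This range contributes $O(n^{3/4})$, which proves (5.3). □

**Proof of Theorem 5.1.** (a) Apply Lemma 4.1 to the property $\operatorname{spr}\mathcal J\le1$. Here $J=DK_1$, so $\det(I-W_yJ)=\det(I-G_1(1)W_yD)$. By Lemma 5.1 with $\rho=1$, for each fixed $\varepsilon>0$ the integrand in (4.6) is at most

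$$e^{\varepsilon n}+C^ne^{-cn^2}\le Ce^{\varepsilon n}.$$

Let $P'$ be the orthogonal projection onto $\tilde b^\perp$. For every $y\in\mathcal O$,

$$\|P'K_1p(y)\|=\frac{\|P'x(y)\|}{\|x(y)\|}\le1 .$$

On the other hand, $\mathbb E\|P'K_1p'\|^2\ge\nu^2-C/n$, and $\nu\ge\sigma>1$. By (4.7) and (G1),

$$\mathfrak m(\mathcal O)\le Cn^2\,\mathbb P(\|P'K_1p'\|\le1)\le Cn^2e^{-c_2n},$$

where $c_2>0$ does not depend on $\varepsilon$. Taking $\varepsilon=c_2/2$ proves (a).

(b) Write $\mathcal J(V)=\mathcal A+\mathcal B_1V\mathcal C\mathcal A$. Almost surely no solution has a zero coordinate. A solution with diagonal sign matrix $D$ equals $(I-K_1WD)^{-1}\tilde b$ and has Jacobian $\mathcal J(WD)$. Since $WD$ has the law of $W$, the probability that some solution has $\operatorname{spr}\mathcal J\le\rho$ is at most

$$\sum_D\mathbb P\Big((I-K_1W)^{-1}\tilde b\text{ has sign matrix }D,\ \operatorname{spr}\mathcal J(W)\le\rho\Big)\le\mathbb P\big(\operatorname{spr}\mathcal J(W)\le\rho\big).$$

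Choose $z$ with $|z|=1/\rho$ and $\|G_1(z)\|_F\ge\sigma\sqrt n$. Lemma 5.2 gives $|\det(I-G_1(z)W)|\ge e^{cn}$ with probability tending to one. Lemma 5.1, with $q=0$, $D=I$ and $\varepsilon=c/2$, now shows that the last probability tends to zero. □

The following examples keep the assumptions of this section. All strict inequalities are uniform in $n$.

**Example 5.1.** Let $M=A$, fix $\omega\in(0,2)$, and let $\|A^{-1}B_1\|$ be bounded. Then

$$\gamma(\rho)=\frac{\nu\,\omega^2\rho}{(\rho-|1-\omega|)^2}.$$

For every product of circular cones, the method converges globally with high probability if

$$\nu<1\qquad\text{and}\qquad0<\omega<\frac2{1+\sqrt\nu}.$$

Every factor $\rho\in(\rho_*,1)$ is attained, where

$$\rho_*=\tfrac14\Big(\omega\sqrt\nu+\sqrt{\omega^2\nu+4|1-\omega|}\Big)^2.$$

For the standard AVE, Theorem 5.1(b) shows that this parameter range and the value $\rho_*$ are exact, apart from the boundary cases.

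If $A^{-1}B_1=\nu I$, then $\|A^{-1}B\|\to2\nu$, so the spectral norm condition covers only half of the range of $\nu$. The gap can be arbitrarily large. For instance, let one percent of the singular values of $A^{-1}B_1$ equal $9$ and the rest equal $0.1$. Then $\nu<0.91$, whereas $\|A^{-1}B\|\ge9-o(1)$ in probability.

**Example 5.2.** Fix $0<\omega\le1$, and let $M^{-1}N\ge0$ and $M^{-1}B_1\ge0$ entrywise. The Taylor coefficients of $-G_1$ are then nonnegative, so $\gamma(1)=\nu$. Under (1.3), and for every product of circular cones, with high probability the method converges globally if $\nu<1$ and has no stable solution if $\nu>1$.

This covers the GSOR-Jacobi and GSOR-Seidel methods of [10] when $A$ is an $M$-matrix and $B_1\ge0$. For the convection–diffusion matrices of [10, Example 4.2, Case (1)] with $qh/2\le1$, both splittings have $\|M^{-1}N\|\le3/4$. Thus (1.3) holds uniformly in the mesh whenever $\|B_1\|$ is bounded.

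## 6. Concluding remarks

For a uniformly stable splitting, the Gaussian part of $B$ enters the convergence condition only through the root mean square of the singular values of its transfer matrix. The resulting estimate holds for all starting vectors at once and for every product of circular cones. For centered $B$, under the assumptions of Section 5, it gives the exact threshold for the standard AVE, and for every product of circular cones when $\gamma(1)=\nu$.

The results have limits. They concern a right-hand side or a solution fixed independently of $W$, and they do not assert convergence for all $b$ simultaneously. They give nothing beyond the classical small-gain condition for deterministic $B$. For cones with blocks of dimension at least three, the region $\nu<1<\gamma(1)$ remains open, and the answer there may depend on the angles. We also do not know whether Theorem 3.1 extends to random orthogonal or sparse random matrices.
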